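# A SHORT PROOF OF THE CLASSIFICATION OF FAULTY NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns finite recurrent networks of analog neurons, some of which fail at random. Siegelmann determined their computational power. In polynomial time they recognize the regular languages, BPP, BPP with logarithmic prefix advice, or P/poly, according to the numbers allowed as weights and as probabilities.

We give a short proof of this classification, with the original time bound for removing randomness from real networks. One equation turns programs into networks. One experiment, counting heads, extracts both advice and nearly fair bits from a biased coin. One choice of coin tosses, stored in the weights, serves inputs of all lengths.

## 1 Introduction

A recurrent analog network has finitely many neurons, each holding a number in $[0,1]$. A neuron that fails at random is a source of random bits. If its failure probability is an arbitrary real number, it is also a source of information, since the rest of the network can measure that number.

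Siegelmann [Sie] determined how much is gained in this way. Her answer reflects two facts. The first $k$ digits of a weight can be read in $O(k)$ steps, whereas the first $k$ digits of a probability take $2^{O(k)}$ steps. Our proof uses little else.

### 1.1 Main Results

A reliable neuron is updated by

$$x_i^+=\sigma\Big(\sum_j a_{ij}x_j+\sum_j b_{ij}u_j+c_i\Big),\qquad \sigma(x)=\min(1,\max(0,x)), \tag{1}$$

where the $u_j$ are the inputs and the coefficients are called *weights*. We prove the main theorem of [Sie], which is Result 1 there and comprises its Theorems 2–7.

**Theorem 1** *Networks with well described faults recognize exactly the classes in Table 1. The classes are unchanged if the faults are limited to any one of these kinds: probabilistic gates, resetting neurons, weak connections, asynchronous neurons. A language recognized in time $T(n)$ by a faulty network is recognized in time $O(n^2+nT(n))$ by a reliable network with real weights.*

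| Weights | Probabilities | Unrestricted time | Polynomial time |
|---|---|---|---|
| $\mathbb Z$ | any | regular | regular |
| $\mathbb Q$ | $\mathbb Q$ | recursive | BPP |
| $\mathbb Q$ | $\mathbb R$ | all languages | Pref-BPP/log |
| $\mathbb R$ | any | all languages | P/poly |

Table 1: Languages Recognized by Faulty Networks

The third row is proved for general time bounds (Theorem 3). As in the proof in [Sie], a machine with advice must have bounded error when the advice is correct. Section 7 discusses this convention.

### 1.2 Previous Work

The closest work is [Sie] and its journal successor [Sie99]. Cabessa and Strozecki [CS23] reprove and refine the third row. Analogues of that row are known for physical oracles [BCT10] and for bounded space [FD26]. Our tools are classical. The contribution is an arrangement of them in which several constructions are no longer needed.

1. *Real weights.* The proof in [Sie] unfolds the network into feedforward networks, one for each input length. It then encodes this family, retrieves the right member, and interprets it. We omit all four steps and just rerun the network on a stored sequence of tosses. The union bound is Adleman's [Adl78], taken over all lengths at once as Bennett and Gill do for random oracles [BG81].

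2. *Real probabilities.* The proofs in [Sie, CS23] estimate the bias. They then obtain fair bits by von Neumann's rejection method, which needs a cutoff and an analysis of its failure. We use one experiment of fixed length for both tasks. Guard digits and separators in the coded advice occur in [BCT10], and guard digits with Chebyshev's inequality in [DY16]. That parities are nearly fair is folklore. So is the sampling of a real bias from fair bits (see [KY76]).

3. *Faults.* One lemma replaces the cycle of four simulations in [Sie] and the compiler cited there. Its stack code and its switching of neurons by negative inputs come from Siegelmann and Sontag [SS95]. Its asynchronous coin comes from [Sie].

For integer weights we give Rabin's argument [Rab63] directly. No separate theorem on error reduction is needed.

Besides textbook facts, the proof of Theorem 1 quotes only two results, both about *reliable* networks. With integer weights they recognize every regular language [Kle56]. With real weights they recognize every language, and in polynomial time exactly P/poly [SS94].

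### 1.3 Paper Organization

Section 2 defines faulty networks and a simple kind of program. Section 3 treats the three types of weights. Section 4 shows that networks and programs are equivalent and deduces Theorem 1. Section 5 extends it to Markovian faults. Section 6 contains two proofs postponed from Section 3, and Section 7 comments on the definition of advice. Theorem 1 does not depend on Sections 5 and 7.

## 2 Networks and Programs: Definitions

A network starts in the zero state. An input $\omega\in\{0,1\}^+$ of length $n$ arrives on a data line $D$ at times $1,\dots,n$, while a validation line $V$ carries 1. Afterwards both lines carry 0. An output neuron $O_v$ remains 0 until the network answers. At that time $O_v=1$, and a second output neuron $O_d\in\{0,1\}$ holds the answer.

**Definition 2.1** A neuron has a *well described fault* if at each step it independently selects one of finitely many update functions $f_1,\dots,f_d$, with fixed positive probabilities $p_1,\dots,p_d$. Each $f_j$ is computed from the current activations and inputs by a reliable network in a constant number of steps. The weights of these networks count as weights of the faulty network.

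A *probabilistic gate* selects between 0 and 1. A *resetting neuron* selects between (1) and 0. A *weak connection* selects whether one term of (1) is present. An *asynchronous neuron* selects between (1) and its old value.

**Definition 2.2** A network or other device *recognizes $L$ in time $T$* if every run on an input of length $n$ answers within $T(n)$ steps, and on each input the answer is wrong with probability at most a constant $\epsilon<\frac12$. We write $\delta=\frac12-\epsilon$.

**Definition 2.3** A *program* has finitely many registers with values in $[0,1]$, and finitely many lines. A line does one of the following:

- assigns to a register $\sigma$ of an affine function of the registers;
- assigns to a register a *toss*, that is, a fresh bit which is 1 with a fixed probability $p\in(0,1)$, its *bias*;
- jumps according to a register that holds 0 or 1;
- halts with an answer.

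A register stores a finite or infinite binary word $b_1b_2\cdots$ as $q=\sum_i(2b_i+1)4^{-i}$. Thus $q=0$ for the empty word, $q\in[\frac14,\frac12]$ if $b_1=0$, and $q\in[\frac34,1]$ if $b_1=1$. The register can therefore be used as a stack:

$$\text{nonempty}=\sigma(4q),\quad \text{top}=\sigma(4q-2),\quad \text{pop}=\sigma(4q-2\,\text{top}-1),\quad \text{push}_b=\sigma\Big(\frac{q+2b+1}{4}\Big). \tag{2}$$

A program starts with its input on a stack, last letter on top, and with 0 in the other registers.

## 3 Computational Power

### 3.1 Integer Weights

**Theorem 2** *A language $L$ recognized by a faulty network with integer weights is regular.*

*Proof.* All activations are 0 or 1. Call the vector of activations, together with the answer if one has been given, a *state*. There are finitely many states. Let $\mu_u$ be the distribution of the state just after a prefix $u$ has been read. The input $uv$ is accepted with probability $\sum_s\mu_u(s)h_v(s)$, where $h_v(s)\in[0,1]$ does not depend on $u$.

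If $\|\mu_u-\mu_{u'}\|_1<2\delta$, then for every $v$ the acceptance probabilities of $uv$ and $u'v$ differ by less than $2\delta$. Hence $uv\in L\iff u'v\in L$. The simplex of distributions is covered by finitely many sets of diameter less than $2\delta$, so $L$ has finitely many Myhill–Nerode classes. ∎

### 3.2 Rational Weights

Programs with rational coefficients and Turing machines with the same coins simulate each other with polynomial overhead. In one direction, two stacks hold a tape. In the other, let $b$ be a common denominator of the coefficients. After $t$ steps every register is an integer multiple of $4^{-n}b^{-t}$, so exact arithmetic needs $O(n+t)$ bits.

**Definition 3.1** Let $T(n)>n$ be nondecreasing and time constructible.

- $\mathrm{Coin}(T)$ is the class of languages recognized in time $T^{O(1)}$ by Turing machines with finitely many coins of arbitrary real biases.
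- $L\in\mathrm{Pref}(T)$ if there are a fair-coin Turing machine $M$, a constant $\epsilon<\frac12$, and words $w_1,w_2,\dots$ with the following properties. Each word is a prefix of the next, and $|w_n|=O(\log T(n))$. On $(\omega,w)$ the machine halts within $(T(|\omega|)+|w|)^{O(1)}$ steps. On $(\omega,w_m)$ with $m\ge|\omega|$, it decides whether $\omega\in L$ with error at most $\epsilon$.

For polynomial $T$, the second class is Pref-BPP/log.

**Theorem 3** $\mathrm{Coin}(T)=\mathrm{Pref}(T)$. *From left to right, the advice can be taken to be the leading binary digits of the biases. From right to left, one coin suffices.*

The proof is in Section 6.1.

**Corollary 3.2** Programs with rational coefficients recognize exactly the classes in the two middle rows of Table 1.

*Proof.* Let the biases be real. The polynomial case is Theorem 3. Every language lies in $\mathrm{Pref}(2^{2^n})$, since its truth table up to length $n$ can serve as $w_n$.

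Let the biases be rational. The finite tree of runs on an input can be evaluated exactly, so the language is recursive. In polynomial time the machine of Theorem 3 can compute its own advice, so the language is in BPP. The converse inclusions need only the bias $\frac12$. ∎

### 3.3 Real Weights

**Theorem 4** *A language recognized by a program in time $T(n)$ is recognized in time $O(nT(n))$ by a program with real coefficients and no tosses.*

The proof, in Section 6.2, assumes nothing about $T$.

## 4 Faulty Networks

Call a fault *usable* if it is the asynchronous fault, or if its update functions have rational weights, depend only on other neurons, and are not all equal. Gates, resetting neurons and weak connections all provide usable faults.

**Lemma 4.1** Faulty networks and programs simulate each other, with the same distribution of answers and with time $T$ becoming $O(n+T)$. Rationality of the weights is preserved, and so is rationality of the probabilities. The network that simulates a program has one faulty neuron for each bias, of any prescribed usable kind.

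*Proof.*

- *From a network to a program.* Reverse the input stack and keep the activations in registers. To simulate a step, first obtain $V$ and $D$ from the stack by (2). For each faulty neuron, toss with biases $p_j/(p_j+\dots+p_d)$ for $j=1,\dots,d-1$. Select the first $j$ that gives 1, or $d$ if none does. This selects $f_j$ with probability $p_j$. Compute the new activations in scratch registers, copy them back, and test $O_v$. All this takes a constant number of lines.

- *From a program without tosses to a network.* Add a register $e_l$ for each line $l\ge1$, equal to 1 if that line is current and to 0 otherwise. Line $l$ then acts on the vector $z$ of all registers by $z\mapsto\sigma(A_l(z))$, with $A_l$ affine. In particular, a jump on $y$ sets two of the markers to $y$ and $1-y$, and a halt clears all markers.

  Let the positive integer $C$ bound all coordinates of all $A_l$ on the unit cube. Take one block of neurons $z^{(l)}$ for each line, and put

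  $$z^{(l)+}=\sigma\big(A_l(z)-C(1-e_l)\big),\qquad\text{where } z=\sum_l z^{(l)}. \tag{3}$$

  Each coordinate has the form (1). The block of the current line receives the next value of $z$, and all other blocks receive 0. So the network executes one line per step.

  To read the input, add the neurons $q^+=\sigma\big((q+2D+1)/4+V-1\big)$ and $v^+=\sigma(V)$. At time $n+1$ the neuron $q$ holds the input stack. The quantity $e_0=v-V$ is 1 at that time and at most 0 at all others. Use it to control one more block in (3), which loads $q$ and marks line 1. Finally, $O_v$ sums the markers of the halting lines, and $O_d$ those of the accepting lines.

- *Tosses.* The maps $A_l$ may also read neurons outside the blocks, so it suffices to supply independent bits of bias $p$. We may assume that line 1 is not a toss. Add the neuron $s^+=\sigma(s+V)$, which is 1 from time 2 on.

  For the asynchronous fault, let a neuron $g$ perform the update $g^+=\sigma(s-g)$ with probability $p$. It then flips independently at each step with probability $p$. To toss, copy $g$ at two consecutive steps and compare the copies.

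  For any other usable fault, the update functions are continuous, so they disagree at some rational point. Feed that point to the faulty neuron through reliable neurons of the form $y^+=\sigma(rs)$, with $r$ rational. Its successive values are then independent and range over a finite set of at least two rationals. Divide probability $p$ equally among the functions that give the largest value, and $1-p$ equally among the rest. A saturated rational affine map sends the largest value to 1 and the others to 0. ∎

*Proof of Theorem 1.* The first row follows from Theorem 2 and [Kle56]. The middle rows follow from Corollary 3.2 and Lemma 4.1. A faulty network of time $T$ gives a program of time $O(n+T)$. Theorem 4 and Lemma 4.1 turn this program into a reliable real network of time $O(n^2+nT)$. The last row now follows from [SS94]. Each lower bound uses either no faults or any prescribed usable kind. ∎

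## 5 Markovian Faulty Networks

Suppose now that the update functions of all neurons are selected jointly. Their distribution may depend on the last $c$ selections. It may also depend on a bit computed in constant time, by saturated and threshold neurons, from the last $c$ vectors of activations. This covers the Markovian faulty networks and the ultra asynchronous networks of [Sie].

**Corollary 5.1** Table 1 holds for these networks as well.

*Proof.* The lower bounds hold because independent asynchronous neurons are a special case. For integer weights, include the last $c$ selections and vectors in the state of Theorem 2.

For other weights, keep them in registers. The first part of Lemma 4.1 then gives a program that also makes sign tests. Sign tests affect neither exact rational arithmetic nor the proof of Theorem 4. For the last row we finish, as [Sie] does, with a theorem of Koiran [Koi93]. It states that a binary language is in P/poly if it is decided in polynomial time using addition, multiplication by finitely many real constants, and sign tests. ∎

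## 6 Proofs

### 6.1 Turing Machines with Real Probabilities

*Proof of Theorem 3.*

- $\mathrm{Coin}(T)\subseteq\mathrm{Pref}(T)$:

  Let $p=\sum_j d_j2^{-j}$ be a bias, written in binary. Toss a fair coin until the first 1 appears, say at toss $j$, and return $d_j$. The result is 1 with probability exactly $p$.

  Suppose the given machine makes at most $T(n)^c$ tosses. Let $w_n$ consist of the first $k=\lceil\log_2(2T(n)^c/\delta)\rceil$ digits of each bias, interleaved. Simulate every toss as above, and reject if the supplied digits run out. This happens with probability at most $T(n)^c2^{-k}\le\delta/2$, and no more often with longer advice. The error is thus at most $\epsilon+\delta/2<\frac12$.

- $\mathrm{Pref}(T)\subseteq\mathrm{Coin}(T)$:

  Write down $w_1$, and then each nonempty piece by which the advice grows, putting the sign # after each of these words. If the resulting sequence is finite, continue it with # forever. Read the symbols 0, 1, # as the digits 1, 2, 3 of a number $p\in(0,1)$ in base 5. The digits 0 and 4 do not occur, so

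  $$\tfrac14\le 5^kp-\lfloor5^kp\rfloor\le\tfrac34\qquad\text{for all }k\ge0. \tag{4}$$

  On an input $\omega$ of length $n$, put $k=c\lceil\log_2T(n)\rceil$. Take the integer constant $c$ so large that $k>2|w_n|$, and that $M$ halts on $(\omega,w)$ within $25^k$ steps whenever $|w|\le k$. The first $k$ symbols include the # that closes $w_n$. Cutting them at their last # and erasing every # therefore gives $w_m$ for some $m\ge n$.

  Fix an integer $K>5/\delta$ and put $N=K\cdot25^k$. The new machine uses its coin, of bias $p$, for one experiment only: *toss $N$ times and count the number $S$ of ones.*

  *The size of $S$ gives the advice.* If $|S/N-p|<5^{-k}/4$, then (4) gives $\lfloor5^kS/N\rfloor=\lfloor5^kp\rfloor$, and this integer lists the first $k$ symbols. The variance of $S/N$ is at most $1/(4N)$. By Chebyshev's inequality, the condition fails with probability at most $16\cdot25^k/(4N)=4/K$.

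  *The parity of $S$ gives a nearly fair bit.* We have $\mathbb E(-1)^S=(1-2p)^N$, and $|1-2p|\le\frac12$ by (4). So the parity can be coupled with a fair bit from which it differs with probability at most $2^{-N}\le1/N$.

  Perform the experiment once to obtain the advice, rejecting if the result cannot be decoded. Then run $M$, repeating the experiment for each of its at most $25^k$ tosses. Every run takes time $T(n)^{O(1)}$, and the error is at most

  $$\epsilon+\frac4K+\frac{25^k}{N}=\epsilon+\frac5K<\frac12 .$$

  ∎

### 6.2 Programs with Real Weights

*Proof of Theorem 4.* Let the given program have biases $p_1,\dots,p_s$. For any infinite binary sequences $\rho_1,\dots,\rho_s$, consider the following program without tosses. It first loads each $\rho_i$ on a stack, which is a single assignment of a real constant. It then runs the given program $cn$ times on the input, where $c=\lceil\delta^{-2}\rceil$, replacing each toss of bias $p_i$ by a pop from $\rho_i$. Between runs it restores the registers of the given program, but not the stacks $\rho_i$. It outputs the majority answer.

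A copy of the input counts the runs, and two further stacks count the votes. The time is therefore $O(nT(n))$.

Now draw all bits of the sequences independently, those of $\rho_i$ with bias $p_i$. Fix an input of length $n$. Each run reads only bits that no earlier run has read, so the runs are independent, and each errs with probability at most $\frac12-\delta$. By Hoeffding's inequality, the probability that at least half of them err is at most $e^{-2\delta^2cn}\le e^{-2n}$. The probability that the new program errs on some input, of any length, is thus at most

$$\sum_{n\ge1}2^ne^{-2n}<1 .$$

Hence some choice of $\rho_1,\dots,\rho_s$ is correct on every input. ∎

## 7 Addendum and Open Problems

Read to the letter, Definition 3.4 of [Sie] asks for bounded error on *every* advice word, including incorrect ones. Call this the strict reading. The proof in [Sie, Section 8.1] bounds the error only for correct advice, as our Definition 3.1 does. The resulting class is written BPP//log\* in [BCT10], where its inclusion in the strict class is recorded as unknown.

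Theorem 3 shows that real coins recognize every language of the strict class. We do not prove the converse. It cannot follow from simulations like those of [Sie] or Section 6.1, because these remain valid when all machines are given an oracle.

**Proposition 7.1** Relative to some oracle, Pref-BPP/log is not contained in its strict version.

*Proof.* We use the standard decision tree method (see [IN88]) and a theorem of Nisan [Nis91]: a total Boolean function computed with error at most $\frac13$ by $t$ randomized queries has a deterministic decision tree of depth $O(t^3)$.

The *block* of $\omega$ is the set of oracle positions $\omega y$ with $|y|=|\omega|$. Some powers of two will be declared *active*. Let $L$ consist of the words of active length whose block holds mostly ones. We treat in turn each pair of a clocked polynomial time machine $M$ and an integer $c$, fixing finitely many oracle bits each time.

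If some finite extension of the oracle gives $M$ an acceptance probability in $(\frac13,\frac23)$ on some input, adopt it. Then $M$ is not a BPP machine.

Otherwise the majority answer of $M$ on any input is a total function of the unfixed bits. By Nisan's theorem it can be forced by fixing polynomially many of them. Take a large new power of two $n$ whose blocks are untouched. Assign distinct words $\omega_w\in\{0,1\}^n$ to the words $w$ of length at most $c\log_2 n$, and force the answers on all pairs $(\omega_w,w)$, one after another. This fixes $n^{O(1)}<2^n/3$ bits. Fill the rest of the block of each $\omega_w$ with the opposite of its forced answer, and the rest of the other blocks for length $n$ with zeros. Declare $n$ active. Now $M$ fails at length $n$ with every advice word of length at most $c\log_2 n$.

Thus $L$ is not in the strict class. However, one advice bit for each power of two tells which lengths are active, and one random query to the block then decides $L$ with error at most $\frac13$. ∎

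We leave open whether the two readings agree without an oracle.
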